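# Relaxed Lagrangian duality in convex infinite optimization: universal families under quasiconcavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the families $\mathcal H$ of finite index sets for which $\mathcal H$-reverse strong duality holds for all convex problems whose constraints are quasiconcave in the index, under the usual domain, compactness and recession assumptions. Suppose first that the index set is piecewise polyhedral (e.g., convex, mixed-integer, or a finite union of polyhedra), with no semicontinuity in the index. Then the exact condition is that, for each of certain layered polytopes, some member of $\mathcal H$ meets all the layers. If the index set is closed and the constraints are upper semicontinuous in the index, the exact condition is that the vertex set of each empty polytope lies in a member of $\mathcal H$. Both characterizations are given for every bound on the dimension of the decision space. A family violating the condition has an infinite duality gap on a finite-dimensional problem with affine constraints.

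## 1 Introduction

In two papers [6, 7], Dinh, Goberna, López and Volle studied the convex infinite programming (CIP) problem
$$(\mathrm P)\qquad \inf f(x)\quad\text{s.t.}\quad f_t(x)\le 0,\ t\in T,$$
where $f$ and the $f_t$ are proper convex functions on a locally convex Hausdorff space $X$. Let $\mathcal F(T)$ be the collection of non-empty finite subsets of $T$. To each non-empty $\mathcal H\subset\mathcal F(T)$ they attached the relaxed dual
$$(\mathrm D_{\mathcal H})\qquad \sup_{H\in\mathcal H,\ \mu\in\mathbb R^H_+}\ \inf_{x\in X}\Big\{f(x)+\sum_{t\in H}\mu_tf_t(x)\Big\},$$
with $0\times(+\infty)=0$. The choice $\mathcal H=\mathcal F(T)$ gives the Lagrangian-Haar dual $(\mathrm D)$.

Their reverse strong duality theorem [7, Theorem 3.1] gives $\min(\mathrm P)=\sup(\mathrm D_{\mathcal H})$ under a convexity hypothesis which mixes the data with the family. They verify this hypothesis in two cases. The first is that of directed covering families, in which every finite set lies in some member. The second is that of singletons, when $T$ is compact and convex and $t\mapsto f_t(x)$ is concave and upper semicontinuous (usc) [7, Corollary 3.1].

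This paper asks how far the second result can be pushed. We weaken concavity to quasiconcavity, let $T$ be non-convex, and look for *all* the families which then guarantee reverse strong duality. Theorems 4.1 and 4.2 give the following answers, under the domain, compactness and recession assumptions of [7].

* Call $(u_1,\dots,u_k)$ in $T$ a *frame* if each point of $T\cap\operatorname{co}\{u_1,\dots,u_k\}$ is a convex combination of the $u_i$ in only one way. Sort these points into $k$ *layers* according to their last positive coefficient. For piecewise polyhedral $T$, and with no semicontinuity in $t$, a family works for all problems with $\dim X\le n$ if and only if, for each frame with $k\le n$, one of its members meets all the layers.
* For closed $T$ and usc data, the same holds with frames replaced by the vertex sets of polytopes which meet $T$ exactly at their vertices.

The value $n=\infty$ is allowed. Thus the position of the indices matters, and not only their number. On a convex planar region, without semicontinuity, the vertex sets of arbitrarily small and thin triangles suffice. In contrast, no family works if the non-degenerate triangles in its members have angles bounded away from zero (Corollary 4.1). The frame condition is necessary for every $T$, but it is not sufficient for every compact $T$ (Example 4.2).

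Several earlier results are related. Helly-type reductions bound the number of indices by the dimension of $X$; see Borwein [3]. A one-multiplier formula for concave-like families, with compact $T$, usc data and a Slater point, appears in [4, Remark 2]. For convex $T$ and usc quasiconcave data, the sufficiency of singletons is essentially Sion's minimax theorem [15], which has been extended to interval spaces [12]. Sion also observed that semicontinuity cannot simply be omitted. Empty polytopes come from the study of Helly numbers by Doignon [5] and Hoffman [11]; see also [1]. We know of no earlier characterization of the families $\mathcal H$ for these classes of problems.

Section 3 contains the main step, a structure theorem for the smallest inconsistent subsystems of a quasiconcave system. Section 4 derives the characterizations. Section 5 treats Farkas-type lemmas and optimality conditions.

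## 2 Preliminaries

Throughout, $T$ is an infinite subset of a locally convex Hausdorff space $Y$. We write $\operatorname{co}$, $\operatorname{cone}$, $\operatorname{aff}$ and $\operatorname{ri}$ for convex hull, convex conical hull, affine hull and relative interior. For $J\subset T$ we put
$$[J]:=T\cap\operatorname{co}J,\qquad J-t+p:=(J\setminus\{t\})\cup\{p\}.$$
A set $S\subset T$ is *$T$-convex* if $[S]=S$. A polytope is the convex hull of a finite set. The empty set and the polytope itself count among its faces.

### 2.1 Relaxed Lagrange CIP duality

Let $E$ be the feasible set of $(\mathrm P)$, and let $\mathbb R^{(T)}_+$ be the cone of finitely supported functions $T\to\mathbb R_+$. Following [7], we set
$$\mathcal A_{\mathcal H}:=\bigcup_{H\in\mathcal H,\ \mu\in\mathbb R_+^H}\operatorname{epi}\Big(f+\sum_{t\in H}\mu_tf_t\Big)^*,\qquad \mathcal A:=\mathcal A_{\mathcal F(T)}.$$
We use the following conditions, in which $h_\infty$ denotes the recession function of $h$.

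**(a)** $\operatorname{dom}f\subset\operatorname{dom}f_t$ for all $t\in T$.

**(q)** $f_p(x)\ge\min_{t\in J}f_t(x)$ for all $x\in\operatorname{dom}f$, $J\in\mathcal F(T)$ and $p\in[J]$.

**(u)** $t\mapsto f_t(x)$ is usc on $T$ for all $x\in\operatorname{dom}f$.

**(r)** The functions $f,f_t$ are lower semicontinuous, $E\cap\operatorname{dom}f\ne\emptyset$, the sublevel sets of $f+\sum_t\lambda_tf_t$ are weakly locally compact for some $\lambda\in\mathbb R_+^{(T)}$, and
$$(\mathrm P)_\infty:=\{x: f_\infty(x)\le0,\ (f_t)_\infty(x)\le 0\ \forall t\in T\}$$
is a linear subspace.

Condition (q) is quasiconcavity in the index: the upper level sets of $t\mapsto f_t(x)$ are $T$-convex.

**Lemma 2.1** ([7, Corollary 3.2]). *Under* (r), $\min(\mathrm P)=\sup(\mathrm D)\in\mathbb R$.

**Lemma 2.2** (Fan, Glicksberg and Hoffman [8]). *Let $g_1,\dots,g_m$ be real-valued convex functions on a non-empty convex set $C$, with $\max_ig_i\ge0$ on $C$. Then some convex combination of the $g_i$ is non-negative on $C$.*

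The next lemma is a standard Helly reduction (cf. [3]).

**Lemma 2.3.** *Assume* (a), $E\cap\operatorname{dom}f\neq\emptyset$ *and $\dim X\le n<\infty$. For each real $\alpha<\sup(\mathrm D)$ there is $\lambda\in\mathbb R_+^{(T)}$ with $|\operatorname{supp}\lambda|\le n$ and $f+\sum_t\lambda_tf_t\ge\alpha$ on $X$.*

**Proof** Take $\lambda'\in\mathbb R_+^{(T)}$ and $\varepsilon>0$ with $\inf_X(f+\sum_t\lambda'_tf_t)>\alpha+\varepsilon\sum_t\lambda'_t$. The convex sets $\{f\le\alpha\}$ and $\operatorname{dom}f\cap\{f_t\le\varepsilon\}$, $t\in\operatorname{supp}\lambda'$, have no common point. By Helly's theorem, the same is true of at most $n+1$ of them. The set $\{f\le\alpha\}$ is among these, since all the others contain a fixed $\bar x\in E\cap\operatorname{dom}f$.

Lemma 2.2 now gives a convex combination $\theta_0(f-\alpha)+\sum_{t\in H}\theta_t(f_t-\varepsilon)$, with $|H|\le n$, which is non-negative on $\operatorname{dom}f$. Evaluation at $\bar x$ shows that $\theta_0>0$. Take $\lambda_t=\theta_t/\theta_0$ on $H$ and $\lambda_t=0$ elsewhere. $\square$

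We also need the nerve theorem [9, Section 4.G]. Suppose that a metric space has a finite open cover whose non-empty intersections are all contractible. Then the map to the nerve defined by any subordinate partition of unity is a homotopy equivalence.

### 2.2 Frames and holes of the index set

**Definition 2.1.** (i) A sequence $U=(u_1,\dots,u_k)$ in $T$ is a *frame* if each $p\in[U]$ has exactly one representation $p=\sum_ip_iu_i$ with $p_i\ge0$ and $\sum_ip_i=1$. Its *layers* are
$$P_j:=\{p\in[U]:\ p_j>0,\ p_i=0\text{ for } i>j\},\qquad j=1,\dots,k.$$
A *transversal* of $U$ is a sequence $(s_1,\dots,s_k)$ with $s_j\in P_j$. A family $\mathcal H$ *crosses* $U$ if some $H\in\mathcal H$ meets all the layers.

(ii) A set $J\in\mathcal F(T)$ is a *hole* if $[J]=J$ and every point of $J$ is a vertex of $\operatorname{co}J$.

(iii) $T$ is *piecewise polyhedral* if $[J]$ is a finite union of polytopes for each $J\in\mathcal F(T)$.

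If $p\in T$ is a convex combination, with positive weights, of points of $[U]$, then $p$ lies in the last of the layers involved. Hence every union of layers is $T$-convex.

A hole, in any order, is a frame whose layers are singletons. If $T$ is convex, its frames are the affinely independent sequences and its holes are the singletons.

Convex sets, finite unions of polyhedra in $\mathbb R^d$, locally finite subsets of $\mathbb R^d$, and $\mathbb Z^p\times\mathbb R^q$ are piecewise polyhedral. So are their intersections with arbitrary convex sets.

## 3 Blocking sets of indices

In this section $C\subset X$ is non-empty and convex, and $g_t:C\to\mathbb R$, $t\in T$, are convex functions such that
$$g_p\ge\min_{t\in J}g_t\quad\text{on }C,\qquad\text{for all }J\in\mathcal F(T),\ p\in[J].\tag{3.1}$$
We call $J\in\mathcal F(T)$ *blocking* if $\max_{t\in J}g_t\ge0$ on $C$.

**Theorem 3.1 (Structure of blocking sets).** *Assume that blocking sets exist, and let $k$ be their least cardinality.*

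(i) *If $T$ is piecewise polyhedral, there is a frame with $k$ points all of whose transversals are blocking.*

(ii) *If $T$ is closed and $t\mapsto g_t(x)$ is usc for each $x\in C$, there is a blocking hole with $k$ points.*

The case $k=1$ is trivial. For the rest of the section we assume $k\ge2$ and fix a blocking set $I$ with $k$ points.

For $S\subset T$, let $N(S)$ be the simplicial complex of non-blocking finite subsets of $S$. Homology is reduced, with coefficients in $\mathbb Z_2$. The first lemma is a homological relative of the intersection theorem of Klee [13] and Berge [2].

**Lemma 3.1.** *For $J\in\mathcal F(T)$, the inclusion $N(J)\subset N([J])$ induces isomorphisms in homology.*

**Proof** Homology commutes with directed unions of complexes. So it suffices to treat $N(J)\subset N(S)$ for finite $S$ with $J\subset S\subset[J]$.

For each simplex of $N(S)$, choose a point of $C$ at which the corresponding functions are all negative. Let $\Delta$ be the convex hull of the chosen points. A finite convex function on a polytope is usc [14, Theorems 10.2 and 20.5]. Hence the convex sets $F_t:=\{x\in\Delta:g_t(x)<0\}$ are open in $\Delta$.

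The families $(F_t)_{t\in J}$ and $(F_t)_{t\in S}$ have nerves $N(J)$ and $N(S)$, and by (3.1) they have the same union. A partition of unity subordinate to the first is subordinate to the second. By the nerve theorem, both the resulting map to $N(J)$ and its composition with the inclusion are homotopy equivalences. So the inclusion is one too. $\square$

The complex $N(I)$ is the boundary of a $(k-1)$-simplex, so that
$$\widetilde H_{k-2}(N([I]))\cong\mathbb Z_2 .$$
Sets with fewer than $k$ points are non-blocking. Thus, for each $k$-point set $J\subset[I]$, the formal boundary $\partial J$ is a cycle of $N([I])$. We call $J$ *essential* if the class of $\partial J$ is non-zero. The set $I$ is essential, and every essential set is blocking.

**Lemma 3.2.** *Let $J$ be essential.*

(i) *If $S\subset[I]$, $|S|\le k$ and $J\subset\operatorname{co}S$, then $|S|=k$ and $S$ is essential. In particular, each point of $J$ is a vertex of $\operatorname{co}J$.*

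(ii) *If $L\subset J$ and $p\in[L]\setminus J$, then $J-t+p$ is essential for an odd number of points $t\in L$.*

(iii) *If $L\subset J$ and $\operatorname{co}L\subset T$, then $L$ is affinely independent.*

**Proof** (i) The cycle $\partial J$ lies in $N([S])\subset N([I])$ and does not bound there. By Lemma 3.1, $N(S)$ is not a full simplex. Hence $S$ is blocking and $|S|=k$. By Lemma 3.1 again, $\partial J$ is homologous to $\partial S$.

(ii) The identity $\partial\partial(J\cup\{p\})=0$ reads $\partial J=\sum_{t\in J}\partial(J-t+p)$. For $t\notin L$ we have $J-t+p\subset\operatorname{co}(J\setminus\{t\})$. By (i), the corresponding term has class zero.

(iii) Otherwise Radon's theorem gives disjoint $L',L''\subset L$ and $p\in[L']\cap[L'']$. Since the points of $J$ are vertices, $p\notin J$. By (ii), $J-t+p$ is essential for some $t\in L'$. This set lies in $\operatorname{co}(J\setminus\{t\})$, contradicting (i). $\square$

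**Proof of Theorem 3.1(ii)** The set $[I]$ is compact. By upper semicontinuity, the tuples in $[I]^k$ whose entries form a blocking set make up a non-empty compact set. Give $\operatorname{span}I$ a Euclidean structure, and minimize over this compact set the continuous function
$$J\mapsto\int_{\|v\|\le1}\max_{t\in J}\langle v,t\rangle\,dv .$$
This function is strictly increasing with respect to inclusion of convex hulls.

A minimizer $J$ has $k$ distinct points, so it may play the role of $I$. Its points are vertices by Lemma 3.2(i). If $p\in[J]\setminus J$, Lemma 3.2(ii) gives a blocking set $J-t+p$ with a strictly smaller convex hull, which is impossible. Hence $J$ is a hole. $\square$

Without semicontinuity, a limit of blocking sets need not be blocking, and part (i) requires a different argument.

A *refinement* of an essential set $J$ is an essential subset of $\operatorname{co}J$. A polytope $R$ is *facial* for $J$ if $R\cap\operatorname{co}J$ is a face of $\operatorname{co}J$. In that case $R$ is also facial for every refinement of $J$.

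**Lemma 3.3.** *Given an essential set $J$ and a polytope $R\subset T$, there is a refinement of $J$ for which $R$ is facial.*

**Proof** We use induction on $\dim R$, starting from $R=\emptyset$. After finitely many refinements, all proper faces of $R$ are facial for $J$. After one more, no refinement of $J$ has more points in $R$ than $J$ has. Put $Q=\operatorname{co}J$.

If $Q\cap\operatorname{ri}R=\emptyset$, the convex set $Q\cap R$ lies in a proper face of $R$, and we are done. So let $r\in Q\cap\operatorname{ri}R$.

We claim that $Q\cap\operatorname{aff}R\subset R$. If $q\in(Q\cap\operatorname{aff}R)\setminus R$, the open segment $]r,q[$ meets a proper face $R'$ of $R$. The face $R'\cap Q$ of $Q$ must then contain $r$, which is impossible.

Let $L=J\setminus R$. A point $p\in\operatorname{co}L\cap\operatorname{aff}R$ would belong to $R\subset T$. It would not belong to $J$, because the points of $J$ are vertices and $L\cap R=\emptyset$. Lemma 3.2(ii) would then give a refinement with more points in $R$.

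Hence $\operatorname{co}L\cap\operatorname{aff}R=\emptyset$, and some affine function vanishes on $R$ and is positive on $L$. Its zero set in $Q$ is the face $\operatorname{co}(J\cap R)=Q\cap R$. $\square$

**Proof of Theorem 3.1(i)** We first make $[J]$ a simplicial complex, whose vertices fall into partially ordered blocks. We then find a lexicographic order on each block and assemble these orders into a frame.

*Step 1: coordinates.* Write $[I]$ as the union of a finite family $\mathcal R$ of polytopes which is closed under intersection. By Lemma 3.3, there are essential sets for which all members of $\mathcal R$ are facial. Fix such a set $J$ minimizing $\sum_{R\in\mathcal R}|J\cap R|$, and put $K:=[J]$.

Each non-empty set $R\cap\operatorname{co}J=\operatorname{co}(J\cap R)$ is a face of $\operatorname{co}J$, and it is a simplex by Lemma 3.2(iii). These faces cover $K$. So each $p\in K$ is a convex combination of $J$ in a unique way.

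We identify $p$ with its coefficient vector in $\mathbb R^J$, and $J$ with the canonical basis. By uniqueness, a point of $K$ is a given convex combination of points of $K$ in $Y$ if and only if it is so in $\mathbb R^J$.

If $J'$ is a refinement of $J$, then $J'\cap R$ is an affinely independent subset of $\operatorname{co}(J\cap R)$. The minimality of $J$ therefore gives
$$|J'\cap R|=|J\cap R|\qquad\text{for all }R\in\mathcal R.\tag{3.2}$$
Thus $J'\cap R$ is a basis of the coordinate subspace $\mathbb R^{J\cap R}$.

*Step 2: blocks.* The *type* of $p\in K$ is the non-empty set $\tau(p):=\{R\in\mathcal R:p\in R\}$. Since each $R$ is facial, the type of a convex combination with positive weights is the intersection of the types of its terms. Lemma 3.2(ii) and (3.2) yield the following splitting rule.

> **(S)** Let $p\ne q$ be points of a refinement $J'$ of $J$ with $\tau(p)\cap\tau(q)\neq\emptyset$, and let $z\in\,]p,q[$. Exactly one of $J'-p+z$ and $J'-q+z$ is essential. The point removed has type $\tau(z)=\tau(p)\cap\tau(q)$.

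In particular, the types of two points of $J$ are disjoint or nested. Partition $J$ into *blocks* of points with equal type, and write $B\preceq B'$ when $\tau(B)\supset\tau(B')$.

The blocks meeting the support of a point $p\in K$ form a chain. We denote the greatest of them by $\beta(p)$; its type is $\tau(p)$. Let $\pi_B$ be the coordinate projection onto $\mathbb R^B$. For every refinement $J'$ of $J$ and every block $B$,
$$\{\pi_Bp:\ p\in J',\ \beta(p)=B\}\quad\text{spans }\mathbb R^B.\tag{3.3}$$
Indeed, let $R\in\mathcal R$ be the intersection of the members of $\tau(B)$. The projections of the basis $J'\cap R$ span $\mathbb R^B$. If $p\in J'\cap R$, then $\tau(p)\supset\tau(B)$. If moreover $\pi_Bp\ne0$, then $\tau(p)\subset\tau(B)$, so that $\beta(p)=B$.

Call a linear form $\ell$ on $\mathbb R^J$ *rooted at $B$* if it is non-zero on $\mathbb R^B$ and vanishes on $\mathbb R^{B'}$ unless $B'\succeq B$. Such a form satisfies $\ell(p)=\ell(\pi_Bp)$ when $\beta(p)=B$. For $\ell$ rooted at $B$ and a refinement $J'$ of $J$, we have:

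> **(R1)** If $\ell(p)\ge0$ for all $p\in J'$ with $\beta(p)=B$, then $\ell\ge0$ on some refinement of $J'$.
>
> **(R2)** In any case, $\ell$ or $-\ell$ is non-negative on some refinement of $J'$.

To prove (R1), use (3.3) to pick $p\in J'$ with $\beta(p)=B$ and $\ell(p)>0$. If $q\in J'$ and $\ell(q)<0$, then $\beta(q)\succ B$, so $\tau(q)\subsetneq\tau(p)$. Apply (S) at the zero of $\ell$ in $]p,q[$. The point removed is $q$. Repeating this with the same $p$ removes all negative values.

To prove (R2), apply (S) at the zero of $\ell$ whenever two points with $\beta=B$ have values of strictly opposite signs. Each application reduces the number of points at which $\ell\ne0$. When the process stops, (R1) applies to $\ell$ or to $-\ell$.

*Step 3: a lexicographic order on each block.* Let $\Omega$ be the set of linear forms $\ell$ on $\mathbb R^J$ such that every refinement of $J$ has a refinement on which $\ell\ge0$. By successive refinement, finitely many members of $\Omega$ can be made non-negative at once. So $\Omega$ is a convex cone.

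Fix a block $B$, and let $\Omega_B$ be the cone of forms $\ell$ on $\mathbb R^B$ with $\ell\circ\pi_B\in\Omega$. It contains the coordinate forms, and $\Omega_B\cap(-\Omega_B)=\{0\}$ by (3.3). We claim that
$$\Omega_B\cup(-\Omega_B)=(\mathbb R^B)^*.\tag{3.4}$$

Call a basis $L\subset\operatorname{co}B$ of $\mathbb R^B$ *dominant* if $(J\setminus B)\cup L$ is essential and every form which is non-negative on $L$ belongs to $\Omega_B$. The basis $B$ is dominant.

Let $L$ be dominant, let $a\neq b$ be in $L$, and let $z\in\,]a,b[$. Put $L_a=L-a+z$ and $L_b=L-b+z$. By (S), we may assume that $(J\setminus B)\cup L_a$ is essential and $(J\setminus B)\cup L_b$ is not. We show that $L_a$ is dominant.

Let $m$ be the form on $\mathbb R^B$ which vanishes at $z$ and on $L\setminus\{a,b\}$ and satisfies $m(b)=1$. Then
$$\operatorname{cone}L_a=\operatorname{cone}L\cap\{m\ge0\},\qquad \operatorname{cone}L_b=\operatorname{cone}L\cap\{m\le0\}.$$
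By the dominance of $L$ and (R2), every refinement of $J$ has a refinement $J''$ with $\pi_B(J'')$ contained in one of these two cones. If it were $\operatorname{cone}L_b$, we would get $J''\subset\operatorname{co}((J\setminus B)\cup L_b)$, since all points of $K$ have coordinate sum one. This contradicts Lemma 3.2(i). Hence $\pi_B(J'')\subset\operatorname{cone}L_a$, and $L_a$ is dominant.

Now, given a form $\ell$ on $\mathbb R^B$, start from $B$ and repeatedly split pairs of strictly opposite signs at the zero of $\ell$. This ends with a dominant basis on which $\ell$ or $-\ell$ is non-negative, proving (3.4).

Thus $\Omega_B$ defines a total order, which is lexicographic [10]. That is, $\mathbb R^B$ has a basis $w_1,\dots,w_{|B|}$ such that, for $\ell\neq0$,
$$\ell\in\Omega_B\iff\text{the first non-zero term of }\ell(w_1),\dots,\ell(w_{|B|})\text{ is positive}.\tag{3.5}$$
To see this, note that $\Omega_B$ lies in a closed half-space $\{\ell:\ell(w_1)\ge0\}$. By (3.4) it contains the open half-space, and one continues by induction in the bounding hyperplane.

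The coordinate forms belong to $\Omega_B$. So, for small $\varepsilon>0$, the vectors $w_1+\varepsilon w_2+\dots+\varepsilon^{j-1}w_j$ have non-negative coordinates. After normalization they lie in $\operatorname{co}B$. This change of basis is triangular with positive diagonal, and so preserves (3.5). We may therefore assume that all $w_j$ lie in $\operatorname{co}B$.

*Step 4: the frame.* List the blocks in an order extending $\preceq$, and concatenate their bases from Step 3 into $U=(u_1,\dots,u_k)$. This is a basis of $\mathbb R^J$ contained in $K$, hence a frame. Define a partial order by
$$i\trianglelefteq j\iff i\le j\ \text{ and }\ \beta(u_i)\preceq\beta(u_j).$$

Let $S=(s_1,\dots,s_k)$ be a transversal, so that $s_j=\sum_{i\le j}c_{ij}u_i$ with $c_{ij}\ge0$ and $c_{jj}>0$. If $c_{ij}>0$, the types of $u_i$ and $u_j$ both contain $\tau(s_j)$. They are thus nested, and $i\trianglelefteq j$. Induction on $j$ gives
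$$u_j\in c_{jj}^{-1}s_j+\operatorname{span}\{s_i:\ i\trianglelefteq j,\ i\ne j\}.$$

Let $\ell_1,\dots,\ell_k$ be the basis dual to $S$. Then $\ell_i(u_i)>0$, and $\ell_i(u_j)=0$ unless $i\trianglelefteq j$. Hence $\ell_i$ is rooted at $B=\beta(u_i)$, and its restriction to $\mathbb R^B$ belongs to $\Omega_B$ by (3.5). By (R1), $\ell_i\in\Omega$.

Consequently all the $\ell_i$ are non-negative on some refinement of $J$. That refinement lies in $\operatorname{co}S$. By Lemma 3.2(i), $S$ is essential, hence blocking. $\square$

## 4 $\mathcal H$-reverse strong duality

**Definition 4.1.** Let $n\in\{1,2,\dots\}\cup\{\infty\}$. A family $\mathcal H$ is *$n$-universal* if $\min(\mathrm P)=\sup(\mathrm D_{\mathcal H})$ for every problem indexed by $T$ which satisfies (a), (q), (r) and $\dim X\le n$. It is *$n$-universal for usc data* if this holds for those problems which also satisfy (u). For $n=\infty$, the space $X$ is unrestricted.

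**Theorem 4.1 (Universal families).** *Let $T$ be piecewise polyhedral. Then $\mathcal H$ is $n$-universal if and only if it crosses every frame with at most $n$ points.*

**Theorem 4.2 (Universal families for usc data).** *Let $T$ be closed. Then $\mathcal H$ is $n$-universal for usc data if and only if every hole with at most $n$ points is contained in a member of $\mathcal H$.*

Sufficiency and necessity come from the next two propositions.

**Proposition 4.1 (Transfer of multipliers).** *Assume* (a), (q) *and one of the following:*

* *$T$ is piecewise polyhedral and $\mathcal H$ crosses every frame with at most $n$ points;*
* *$T$ is closed,* (u) *holds, and every hole with at most $n$ points lies in a member of $\mathcal H$.*

*Let $\lambda\in\mathbb R^{(T)}_+$ with $|\operatorname{supp}\lambda|\le n$, $x^*\in X^*$ and $\alpha\in\mathbb R$ satisfy $f+\sum_t\lambda_tf_t\ge x^*+\alpha$ on $X$. Then there are $H\in\mathcal H$ and $\mu\in\mathbb R_+^H$ such that*
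$$\sum_{t\in H}\mu_t=\sum_{t\in T}\lambda_t\qquad\text{and}\qquad f+\sum_{t\in H}\mu_tf_t\ge x^*+\alpha\ \text{ on }X.$$

**Proof** Let $M=\sum_t\lambda_t$. If $M=0$, take $\mu=0$. Otherwise put $C=\operatorname{dom}f$ and
$$g_t:=f+Mf_t-x^*-\alpha .$$
These functions are finite and convex on $C$ and satisfy (3.1). Since $\sum_t\lambda_tg_t\ge0$, the support of $\lambda$ is blocking.

By Theorem 3.1 and the hypothesis on $\mathcal H$, some $H\in\mathcal H$ contains a blocking set. Lemma 2.2 gives convex weights $\theta\in\mathbb R_+^H$ with $\sum_t\theta_tg_t\ge0$ on $C$. Take $\mu=M\theta$. Outside $C$ the required inequality is trivial. $\square$

**Proposition 4.2 (An infinite gap).** *Let $P_1,\dots,P_k$ be non-empty, pairwise disjoint subsets of $T$, every union of which is $T$-convex. There is a problem on $\mathbb R^k$, with affine constraints and a Slater point, which satisfies* (a), (q), (r) *and $\min(\mathrm P)=\max(\mathrm D)=0$, and for which*
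$$\sup(\mathrm D_{\mathcal H})=-\infty$$
*whenever no member of $\mathcal H$ meets all the $P_j$. If the $P_j$ are singletons,* (u) *holds too.*

**Proof** Let $f(x)=\sum_jx_j$ on $]-\infty,1]^k$ and $f=+\infty$ elsewhere. Put
$$f_t(x)=\begin{cases}-x_j,& t\in P_j,\\ -1,& t\notin P_1\cup\dots\cup P_k.\end{cases}$$
For $x\in\operatorname{dom}f$, the set $\{t:f_t(x)\ge r\}$ is $T$ if $r\le-1$, and a union of some of the $P_j$ otherwise. This gives (q), and also (u) in the case of singletons.

We have $E\cap\operatorname{dom}f=[0,1]^k$ and $(\mathrm P)_\infty=\{0\}$, and $(1,\dots,1)$ is a Slater point. Thus (a) and (r) hold and $\min(\mathrm P)=0$. One unit multiplier in each $P_j$ attains this value in $(\mathrm D)$.

If $H\cap P_j=\emptyset$, every Lagrangian supported on $H$ tends to $-\infty$ as $x_j\to-\infty$. $\square$

**Proof of Theorems 4.1 and 4.2** For necessity, apply Proposition 4.2 to the layers of a frame, or to the points of a hole.

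For sufficiency, let $\alpha<\min(\mathrm P)$. By Lemma 2.1, and by Lemma 2.3 if $n<\infty$, there is $\lambda$ with $|\operatorname{supp}\lambda|\le n$ and $f+\sum_t\lambda_tf_t\ge\alpha$. Proposition 4.1 with $x^*=0$ yields $\sup(\mathrm D_{\mathcal H})\ge\alpha$. Weak duality completes the proof. $\square$

Since the holes of a convex set are singletons, Theorem 4.2 contains [7, Corollary 3.1]. Without (u), convex index sets behave quite differently.

**Corollary 4.1 (Convex index sets).** *Let $T\subset\mathbb R^d$ be convex, with $\dim T\ge2$.*

(i) *Let $\mathcal H$ be $3$-universal, $u\in T$ and $\varepsilon>0$. Some member of $\mathcal H$ contains a non-degenerate triangle with vertex $u$ whose diameter and angle at $u$ are less than $\varepsilon$.*

(ii) *Let $\delta:T\to\,]0,+\infty[$ be arbitrary. The affinely independent sets $\{s_1,\dots,s_k\}\subset T$ whose diameter and angles $\angle s_is_1s_j$ ($i,j\ge2$) are less than $\delta(s_1)$ form an $\infty$-universal family.*

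**Proof** (i) Take a non-degenerate triangle $(u,u_2,u_3)$ in $T$ with the stated properties. All its transversals have these properties too.

(ii) Given a frame, put $s_1=u_1$ and $s_j=u_1+\eta(u_2-u_1)+\eta^2(u_j-u_1)$ for $j\ge2$. For small $\eta>0$, this is a transversal belonging to the family. $\square$

Call $\mathcal H$ *hereditary* if it contains the non-empty subsets of its members. Adding these subsets does not change the value of $(\mathrm D_{\mathcal H})$. For closed $T$, the holes form the smallest hereditary family which is $\infty$-universal for usc data. Without (u), even minimal families may fail to exist.

**Corollary 4.2 (No minimal family).** *Let $T$ be piecewise polyhedral and let $\mathcal H$ be hereditary and $\infty$-universal. If $F\in\mathcal F(T)$ is not a hole, then $\{H\in\mathcal H:F\not\subset H\}$ is $\infty$-universal. In particular, if $T$ contains a non-trivial segment, no hereditary $\infty$-universal family is minimal.*

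**Proof** Let $U$ be a frame. By triangularity, each transversal of $U$ is a frame whose layers are contained in the corresponding layers of $U$.

Take a transversal $S\in\mathcal H$ of $U$, and suppose that $F\subset S$. The points of $F$ are then vertices of $\operatorname{co}F$, so there is $p\in[F]\setminus F$. It lies in the same layer as some $s\in F$. Hence $S-s+p$ is a transversal of $U$ whose convex hull omits $s$. This frame has a transversal in $\mathcal H$, which is a transversal of $U$ not containing $F$. Theorem 4.1 gives the first assertion.

Finally, if $T$ contains a segment with endpoints $u\neq v$, no transversal of the frame $(u,v)$ is a hole. So $\mathcal H$ has a member which can be removed. $\square$

**Example 4.1.** In $T=\mathbb Z^2$, each pair $\{(0,0),(1,m)\}$ with $m\in\mathbb Z$ is a hole. So no family of sets of uniformly bounded diameter is $2$-universal, even for usc data. This excludes, for instance, the vertex sets of unit squares.

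**Example 4.2.** Piecewise polyhedrality cannot be replaced by compactness in Theorem 4.1. Let
$$T=\{(s,r)\in\mathbb R^2:s^2\le|r|\le s\},\qquad T_\pm=\{(s,r)\in T:\pm r>0\}.$$
Every union of the sets $\{0\},T_+,T_-$ is $T$-convex. Let $\mathcal H$ consist of the members of $\mathcal F(T)$ which miss at least one of these three sets. By Proposition 4.2, $\mathcal H$ is not $3$-universal.

Nevertheless $\mathcal H$ crosses every frame $U$. If $U\notin\mathcal H$, it contains $0$ and points $a\in T_+$, $b\in T_-$. For small $s>0$, both points $(s,\pm s^2)$ are interior to $\operatorname{co}\{0,a,b\}$. The uniqueness of their representations forces $|U|=3$, and both lie in the last layer. Replacing $u_3$ by a suitable one of them gives a transversal in $\mathcal H$.

## 5 $\mathcal H$-Farkas lemma and $\mathcal H$-optimality conditions

The equality $\mathcal A_{\mathcal H}=\mathcal A$ says that every inequality $f\ge x^*+\alpha$ on $E$ which has a Lagrangian certificate has one supported on a member of $\mathcal H$. It makes the $\mathcal H$-Farkas lemma of [7, Proposition 4.2] equivalent to the ordinary one. The same families govern this equality, with no need for (r).

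**Theorem 5.1 (Families preserving Farkas certificates).**

(i) *Let $T$ be piecewise polyhedral. Then $\mathcal A_{\mathcal H}=\mathcal A$ for all problems satisfying* (a) *and* (q) *if and only if $\mathcal H$ crosses every frame.*

(ii) *Let $T$ be closed. Then $\mathcal A_{\mathcal H}=\mathcal A$ for all problems satisfying* (a), (q) *and* (u) *if and only if every hole lies in a member of $\mathcal H$.*

**Proof** One has $(x^*,-\alpha)\in\operatorname{epi}h^*$ if and only if $h\ge x^*+\alpha$. So sufficiency is Proposition 4.1 with $n=\infty$. If the condition on $\mathcal H$ fails, Proposition 4.2 gives a problem with $(0,0)\in\mathcal A\setminus\mathcal A_{\mathcal H}$. $\square$

**Corollary 5.1 ($\mathcal H$-optimality condition).** *Assume the hypotheses of Proposition 4.1 with $n=\infty$. Let $\bar x\in E\cap\operatorname{dom}f$ and $\lambda\in\mathbb R_+^{(T)}$ satisfy*
$$0\in\partial\Big(f+\sum_t\lambda_tf_t\Big)(\bar x)\qquad\text{and}\qquad\lambda_tf_t(\bar x)=0\ \text{ for all }t.$$
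*Then these conditions also hold for a multiplier with the same sum which is supported on a member of $\mathcal H$.*

**Proof** Proposition 4.1, with $x^*=0$ and $\alpha=f(\bar x)$, gives $f+\sum_{t\in H}\mu_tf_t\ge f(\bar x)$. Evaluation at the feasible point $\bar x$ shows that $\mu_tf_t(\bar x)=0$ for all $t\in H$. Hence $\bar x$ minimizes this Lagrangian. $\square$

We close by showing that, for normed $Y$, all holes are needed in Theorem 5.1(ii) even for continuous concave data.

**Example 5.1.** Let $Y$ be normed, let $T$ be closed, and let $J=\{u_1,\dots,u_k\}$ be a hole. Choose continuous affine functions $\ell_j$ with $\ell_j(u_j)=1$ and $\ell_j(u_i)\le0$ for $i\ne j$. Put $\rho(t)=\operatorname{dist}(t,\operatorname{co}J)$. On $\mathbb R^k_+\times\mathbb R_+$ define
$$f(x,y)=\sum_jx_j,\qquad f_t(x,y)=1-\sum_jx_j\max\{\ell_j(t),0\}-y\rho(t),$$
and let all these functions be $+\infty$ elsewhere. For $(x,y)\in\operatorname{dom}f$, the expression $f_t(x,y)$ is continuous and concave in $t$ on the whole of $Y$.

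A positive multiplier at any $t\in T\setminus J$ makes the Lagrangian unbounded below as $y\to+\infty$. Since $f_{u_j}=1-x_j$, it follows that
$$\sup(\mathrm D_{\mathcal H})=\max_{H\in\mathcal H}|H\cap J|,\qquad\max(\mathrm D)=k .$$
So $\mathcal A_{\mathcal H}\neq\mathcal A$ unless a member of $\mathcal H$ contains $J$.

Let $0<\eta<1/k$. The closed set $\{t\in T:\max_j\ell_j(t)\le1-\eta\}$ misses the compact set $\operatorname{co}J$, so $\rho\ge c$ on it for some $c>0$. With $y=1/c$, each constraint is therefore satisfied as soon as one suitable $x_j$ equals $1/(1-\eta)$. Giving all $x_j$ this value yields a feasible point, and doubling that point yields a Slater point. Letting $\eta\to0$ shows that $\inf(\mathrm P)=k$.

Now fix $\eta$ and add the restriction $y\le1/c$ to $\operatorname{dom}f$. Then $f$ has compact sublevel sets and (r) holds. If all members of $\mathcal H$ have fewer than $k$ points,
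$$\sup(\mathrm D_{\mathcal H})\le\frac{k-1}{1-\eta}<k\le\min(\mathrm P).$$

Every closed non-convex set has a two-point hole: take the endpoints of a gap in a segment joining two of its points. Hence the one-multiplier conclusions of [7, Corollary 3.1] and [7, Proposition 4.1] fail, for suitable continuous concave data, on *every* compact non-convex index set in a normed space.
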